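\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{\LARGE\bf On Exact Thresholds for Minimal Spreading to Maximize the Service Rate\\
among Quasi-Symmetric Allocations of Large Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate at which a distributed storage system serves a large file depends on how widely its coded blocks are spread. Earlier work on quasi-symmetric allocations found one parameter region where minimal spreading (replication) is optimal and another where it is not, with a wide gap between them. We close this gap for every system size and integer redundancy level, under both fixed-size and probabilistic access. For scaled exponential service, replication is optimal if and only if it is at least as good as storing half a file per node, which gives an explicit threshold. For shifted exponential service, we show that there is again a single threshold, and we determine exactly when replication is optimal for all access parameters. We also prove two conjectures of Peng and Soljanin for scaled exponential service, and for shifted exponential service with a large shift: the optimal spreading never decreases when more nodes are accessed or when nodes fail less often.
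\end{abstract}

\section{INTRODUCTION}
A distributed storage system (DSS) keeps coded pieces of a file on many nodes, and a user typically reaches only some of them. With a fixed storage budget, the designer may place a few complete copies or many small pieces. Small pieces download quickly and in parallel, but they are useless unless enough of them are reached. The subject of this paper is the point at which one choice becomes better than the other.

This tradeoff was first studied for the probability of recovering the file \cite{leong,sardari}, a problem connected to matchings in hypergraphs \cite{alon}. Noori, Soljanin and Ardakani \cite{noori} considered the service rate instead. For exponential download times that do not depend on the amount of data, they showed that replication, also called minimal spreading, is always the best quasi-symmetric allocation.

Peng and Soljanin \cite{ps} showed that this is no longer true for large files. For two access models and two service models, they found a region where replication beats a given competitor and a region where it loses. They also conjectured that the optimal spreading grows with the number $r$ of accessed nodes and shrinks with the failure probability $p$. The closest later work that we know of is by Peng, Noori and Soljanin \cite{pns}, who give separate sufficient conditions for replication to be optimal and to be non-optimal. These conditions do not meet. For scaled exponential service with $30$ nodes and twofold redundancy, the conditions in \cite[Table~I]{pns} leave out $6\le r\le 20$ and $1/3<p<5/6$.

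We replace the two regions by a single threshold in all four models. For scaled exponential service the threshold is explicit. In the example above, replication is optimal exactly when $r\le10$, or when $p\ge p^*\approx0.672$. We then prove the two monotonicity conjectures for scaled exponential service, the setting in which they were first stated, and for shifted exponential service with a large shift. Our proofs use two classical tools: Hoeffding's comparison of sums of Bernoulli variables \cite{hoeffding}, and the preservation of a single sign change by totally positive kernels \cite{karlin}. Deducing monotone optimizers from single crossing is also a standard idea \cite{ms}.

Sec.~\ref{Sec:model} fixes the model and summarizes the results. Sec.~\ref{Sec:analysis} establishes the thresholds for minimal spreading. Sec.~\ref{Sec:optimal} shows how the optimal allocation moves with $r$ and $p$.

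\section{SYSTEM MODEL}
\label{Sec:model}

\subsection{Storage Model}
We use the model of \cite{ps}. An MDS code expands a file by an integer factor $m\ge1$, and the result is stored in a system of $N$ nodes. In the \emph{$\alpha$ quasi-symmetric allocation}, each of $\alpha m$ nodes holds coded data of size $1/\alpha$ of the file, and the other nodes are empty. Any $\alpha$ nonempty nodes suffice for recovery. Here $\alpha$ is an integer with $1\le\alpha\le N/m$, and $\alpha=1$ is \emph{minimal spreading}. We assume throughout that $N\ge2m$, since otherwise there is only one allocation.

\subsection{Data Access and Delivery Models}
Let $\Phi_\alpha$ be the number of nonempty nodes that a request reaches. We write $\Hyp(N,n,r)$ for the number of marked items in a uniformly random $r$-subset of $N$ items, $n$ of which are marked.
\\[1ex]
\underline{Fixed-size Access:} The request reaches a uniformly random set of $r$ nodes, $1\le r\le N$. Thus $\Phi_\alpha\sim\Hyp(N,\alpha m,r)$.
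\\[1ex]
\underline{Probabilistic Access:} Each node fails independently with probability $p\in[0,1)$. With $q=1-p$, we have $\Phi_\alpha\sim\Bin(\alpha m,q)$.
\\[1ex]
The reached nodes work in parallel, and the download ends when $\alpha$ of them have delivered all their data.

\subsection{Service Models}
For real $\varphi\ge\alpha$, put $F_\alpha(\varphi)=\sum_{i=0}^{\alpha-1}1/(\varphi-i)$. At integers this is the difference of harmonic numbers $H_\varphi-H_{\varphi-\alpha}$. Given $\Phi_\alpha=\varphi$, the service rate is the reciprocal of the mean download time. We denote it by $\mu g_\alpha(\varphi)$, where $g_\alpha(\varphi)=0$ for $\varphi<\alpha$.
\\[1ex]
\underline{Scaled Exponential Service:} Delivery times are independent and exponential with mean $1/(\alpha\mu)$, so
\[
g_\alpha(\varphi)=\frac{\alpha}{F_\alpha(\varphi)},\qquad\varphi\ge\alpha .
\]
\underline{Shifted Exponential Service:} Each delivery takes time $\Delta/\alpha$ plus an independent exponential time with mean $1/\mu$. With $\delta=\Delta\mu>0$,
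\[
g_\alpha(\varphi)=\frac{1}{\delta/\alpha+F_\alpha(\varphi)},\qquad\varphi\ge\alpha .
\]
In both models $g_\alpha$ has positive derivative on $[\alpha,\infty)$. It is also concave there, because $(\sum_i1/y_i)^{-1}$ is a concave function of positive $y_i$.
\\[1ex]
\underline{DSS Service Rate:} The service rate of the system is
\[
\mu_s(\alpha)=\mu\,\E g_\alpha(\Phi_\alpha).
\]
We call $\alpha$ \emph{optimal} if it maximizes $\mu_s$ over $1\le\alpha\le N/m$, with ties allowed.

To compare $\alpha<\beta$, place the $\alpha m$ nodes of the first allocation among the $\beta m$ nodes of the second. In either access model, the law of $\Phi_\alpha$ given $\Phi_\beta=j$ is $\Hyp(\beta m,\alpha m,j)$. Hence
\begin{equation}
\mu_s(\beta)-\mu_s(\alpha)=\mu\,\E D_{\alpha,\beta}(\Phi_\beta),\qquad
D_{\alpha,\beta}(j)=g_\beta(j)-\E g_\alpha\big(\Hyp(\beta m,\alpha m,j)\big).
\label{eq:D}
\end{equation}
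Note that $D_{\alpha,\beta}(j)$ is zero for $j<\alpha$ and negative for $\alpha\le j<\beta$.

\subsection{Preview of the Results and Future Work}
Theorems \ref{th:1}--\ref{th:4} sharpen the four theorems of \cite{ps}, in the same order. For scaled service, $\alpha=1$ is optimal if and only if $\mu_s(1)\ge\mu_s(2)$. For shifted service, $\alpha=1$ is optimal on one side of a single threshold, and it is optimal for all $r$ (or all $p$) if and only if $\Delta\mu\le1/(m(2m-1))$. Theorems \ref{th:5} and \ref{th:6} prove the monotonicity in \cite[Conjectures 1 and 2]{ps} for scaled service, and for shifted service with $\Delta\mu\ge N/m$.

We leave open the monotonicity for general shifts and a closed form for the shifted thresholds. We also leave open \cite[Conjecture 3]{ps}, on monotonicity in $m$, except for showing that the scaled thresholds move in the conjectured direction.

\section{SYSTEM PERFORMANCE ANALYSIS}
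\label{Sec:analysis}

\subsection{Fixed-size Access and Scaled Exponential Service}
Condition on one given nonempty node being reached, and let $B_\alpha$ be the number of other nonempty nodes that are reached. Under fixed-size access, $B_\alpha\sim\Hyp(N-1,\alpha m-1,r-1)$. Put $h_\alpha(\ell)=g_\alpha(\ell+1)/(\ell+1)$.

\begin{claim}
\label{cl:basic}
Under scaled exponential service and either access model,
\begin{equation}
\frac{\mu_s(\alpha)}{\mu_s(1)}=\alpha\,\E h_\alpha(B_\alpha).
\label{eq:ratio}
\end{equation}
The function $h_\alpha$ is nondecreasing and vanishes for $\ell<\alpha-1$. Moreover, for $\varphi\ge\alpha$ and $z=\varphi-(\alpha-1)/2$,
\begin{equation}
\varphi-\alpha+\frac{\alpha}{H_\alpha}\le g_\alpha(\varphi)\le z-\frac{\alpha^2-1}{12z}.
\label{eq:gbounds}
\end{equation}
\end{claim}

\begin{proof}
Writing $\Phi_\alpha$ as a sum of indicators gives $\E g_\alpha(\Phi_\alpha)=\E\Phi_\alpha\cdot\E h_\alpha(B_\alpha)$. Since $h_1\equiv1$ and $\E\Phi_\alpha=\alpha\E\Phi_1$, we get \eqref{eq:ratio}. The function $h_\alpha$ is nondecreasing because $\varphi F_\alpha(\varphi)=\sum_i\varphi/(\varphi-i)$ is nonincreasing.

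By the Cauchy--Schwarz inequality, $g_\alpha'(\varphi)=\alpha\sum_i(\varphi-i)^{-2}/F_\alpha(\varphi)^2\ge1$, which gives the lower bound. For the upper bound, let $T$ be uniform on $\{i-(\alpha-1)/2:0\le i<\alpha\}$, so that $\E T^2=(\alpha^2-1)/12$. By symmetry and Jensen's inequality,
\[
\frac1{g_\alpha(\varphi)}=\E\frac1{z+T}=\E\frac{z}{z^2-T^2}\ge\frac{z}{z^2-\E T^2}.
\]
\end{proof}

We need the following known facts.
\begin{itemize}
\item[(F1)] $\Hyp(N,n,r)$ has the law of a sum of $n$ independent, possibly degenerate, Bernoulli variables \cite{vm}.
\item[(F2)] Let $S$ be a sum of $n$ independent Bernoulli variables with $\E S=\nu$, and let $S'\sim\Bin(n,\nu/n)$. Then $\E f(S)\le\E f(S')$ for convex $f$, and $P(S\ge\ell)\le P(S'\ge\ell)$ for integers $\ell\ge\nu+1$ (\cite{hoeffding}; see also \cite[Theorem 2.1]{tt}).
\end{itemize}

\begin{theorem}
\label{th:1}
Consider fixed-size access and scaled exponential service, with $N\ge2m$ and $1\le r\le N$. Minimal spreading is optimal if and only if $\mu_s(1)\ge\mu_s(2)$, that is, if and only if
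\begin{equation}
\sum_{\ell=0}^{2m-1}\frac1{2\ell+1}\binom{2m-1}{\ell}\binom{N-2m}{r-1-\ell}\ge\frac12\binom{N-1}{r-1}.
\label{eq:test}
\end{equation}
In that case $\mu_s(\alpha)<\mu_s(1)$ for all $3\le\alpha\le N/m$. Condition \eqref{eq:test} holds exactly for $r\le r^*$, for some $1\le r^*<N$.
\end{theorem}

\begin{proof}
Since $h_2(\ell)=1-1/(2\ell+1)$, the inequality $\mu_s(1)\ge\mu_s(2)$ is equivalent to
\begin{equation}
\E\frac1{2B_2+1}\ge\frac12,
\label{eq:testE}
\end{equation}
which is \eqref{eq:test}. The left side of \eqref{eq:testE} is nonincreasing in $r$. It equals $1$ at $r=1$ and is at most $1/3$ at $r=N$. This gives $r^*$.

It remains to assume \eqref{eq:testE} and prove $\mu_s(\alpha)<\mu_s(1)$ for $\alpha\ge3$. We may suppose $r\ge3$, since $\mu_s(\alpha)=0$ for $\alpha>r$. Put $u=(r-1)/(N-1)$, so that $\E B_\alpha=(\alpha m-1)u$.

If $m=1$, then \eqref{eq:testE} says $u\le3/4$, and \eqref{eq:ratio} gives
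\[
\frac{\mu_s(\alpha)}{\mu_s(1)}=\frac{\alpha}{H_\alpha}P(B_\alpha=\alpha-1)\le\frac{\alpha}{H_\alpha}u^{\alpha-1}\le\frac{\alpha}{H_\alpha}\Big(\frac34\Big)^{\alpha-1}.
\]
The last expression equals $81/88$ at $\alpha=3$ and decreases afterwards. From now on let $m\ge2$, and put
\[
s=m-1,\qquad w=\frac3{5s+1}\in\Big(0,\frac12\Big].
\]
We will 1) derive bounds on the access law from \eqref{eq:testE}, 2) treat $\alpha\ge5$ by comparison with a Poisson law, and 3) treat the two remaining allocations by comparing each with its predecessor.
\\[1ex]
1) \emph{Consequences of \eqref{eq:testE}.} The condition forces $P(B_2=0)>0$, so $K=N-r-2m+2\ge1$. Define
\[
\omega_i=\frac{(r-1-i)^+}{K+i},\qquad x_\ell=\prod_{i=0}^{\ell-1}\omega_i,\qquad
a_\ell=\frac{2\ell-1}{2\ell+1}\binom{2s+1}{\ell}.
\]
The sequence $\omega_i$ is nonincreasing, and $P(B_2=\ell)/P(B_2=0)=\binom{2s+1}{\ell}x_\ell$. Therefore \eqref{eq:testE} can be written as
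\begin{equation}
\sum_{\ell\ge1}a_\ell x_\ell\le1 .
\label{eq:ax}
\end{equation}
Here $a_1=\frac13(2s+1)$, $a_2=\frac35s(2s+1)$ and $a_3=\frac5{21}s(4s^2-1)$. Expanding gives
\begin{equation}
a_1w+a_2w^2+a_3w^3=1+\frac{s(165s^2+273s-141)}{35(5s+1)^3}>1 .
\label{eq:cubic}
\end{equation}
We now show that
\begin{equation}
\omega_2<w,\qquad u<\frac3{5m-1},\qquad s(r-1)\le K .
\label{eq:three}
\end{equation}
If $\omega_2\ge w$, then $x_\ell\ge w^\ell$ for $\ell\le3$, and \eqref{eq:cubic} contradicts \eqref{eq:ax}.

Next, $1/(2\ell+1)$ is convex in $\ell$. By (F1) and (F2), inequality \eqref{eq:testE} therefore also holds with $\Bin(2m-1,u)$ in place of $B_2$. This means that $u<1$ and $\sum_{\ell\ge1}a_\ell(u/(1-u))^\ell\le1$. By \eqref{eq:cubic} we get $u/(1-u)<w$, which is the second bound.

Finally, if $K+1\le s(r-1)$, then $\omega_0>1/s$ and $\omega_1\ge\frac{r-2}{s(r-1)}\ge\frac1{2s}$. Then $a_1x_1+a_2x_2>\frac23+\frac35>1$, again contradicting \eqref{eq:ax}.
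\\[1ex]
2) \emph{The case $\alpha\ge5$.} Let $\nu=(2\alpha-1)/3$, and let $Z$ be Poisson with mean $\nu$. By \eqref{eq:three},
\[
\E B_\alpha<\frac{3(\alpha m-1)}{5m-1}\le\nu ,
\]
where the last inequality is equivalent to $(\alpha-5)(m-2)\ge0$. Represent $B_\alpha$ as in (F1), and add independent Bernoulli variables to bring the mean up to $\nu$. Then apply (F2), padding with zero variables whose number tends to infinity (this passage to the Poisson law is as in \cite{as}). Since $\alpha-1\ge\nu+1$, we obtain $P(B_\alpha\ge\ell)\le P(Z\ge\ell)$ for all $\ell\ge\alpha-1$. Claim~\ref{cl:basic} now gives $\E h_\alpha(B_\alpha)\le\E h_\alpha(Z)$.

Let $c=1.175$. Then $12(c-1)/c^2>3/2\ge(\alpha+1)/(\alpha-1)$, so for every $z>0$,
\[
(c-1)z+\frac{\alpha^2-1}{12z}\ge\sqrt{\frac{(c-1)(\alpha^2-1)}3}\ge\frac{c(\alpha+1)}6 .
\]
For $z=\varphi-(\alpha-1)/2$ we have $z-(\alpha+1)/6=\varphi-\nu$. Thus \eqref{eq:gbounds} gives $g_\alpha(\varphi)\le c(\varphi-\nu)$ for $\varphi\ge\alpha$. Since $\frac{\nu}{\ell+1}P(Z=\ell)=P(Z=\ell+1)$, the resulting bound telescopes:
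\[
\frac{\mu_s(\alpha)}{\mu_s(1)}\le c\alpha\sum_{\ell\ge\alpha-1}\Big(1-\frac{\nu}{\ell+1}\Big)P(Z=\ell)=c\,y_\alpha,
\qquad y_\alpha=\frac{\alpha e^{-\nu}\nu^{\alpha-1}}{(\alpha-1)!}.
\]
To four decimals, $y_5,y_6,y_7,y_8$ are $0.8402$, $0.8471$, $0.8448$, $0.8356$. For larger $\alpha$, we use
\[
\frac{y_{\alpha+1}}{y_\alpha}=\frac23e^{-2/3}\Big(1+\frac1\alpha\Big)\Big(1+\frac1{2\alpha}\Big)\Big(\frac{2\alpha+1}{2\alpha-1}\Big)^{\alpha-1}.
\]
The inequality $\ln\frac{1+t}{1-t}\le\frac{2t}{1-t^2}$ at $t=\frac1{2\alpha}$ bounds the logarithm of the last factor by $1-\frac1\alpha+\frac1{4\alpha^2}$. Hence
\[
\ln\frac{y_{\alpha+1}}{y_\alpha}\le\ln\frac23+\frac13+\frac1{2\alpha}+\frac1{4\alpha^2}<0\qquad\text{for }\alpha\ge8 .
\]
Thus $\mu_s(\alpha)/\mu_s(1)\le1.175\cdot0.848<1$ for every $\alpha\ge5$.
\\[1ex]
3) \emph{The remaining cases.} It suffices to prove $\mu_s(\alpha+1)<\mu_s(\alpha)$ when $\alpha\in\{2,3\}$, $n=(\alpha+1)m\le N$ and $r\ge\alpha+1$.

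Write $P(\Phi_{\alpha+1}=j)=\binom njW(j)$, where $W(j)=\binom{N-n}{r-j}/\binom Nr$, and let $d=\alpha-1$. By \eqref{eq:three}, $K-ds\ge s(r-1-d)>0$. So $W(\alpha)>0$, and
\begin{equation}
\frac{W(\alpha+\ell)}{W(\alpha)}=\prod_{i=0}^{\ell-1}\frac{(r-1-i-d)^+}{K+i-ds}\le x_\ell .
\label{eq:W}
\end{equation}
Indeed, the $i$th factor is at most $\omega_i$ because $s(r-1-i)\le K+i$.

Put $D=D_{\alpha,\alpha+1}$ and $\Gamma=\binom{\alpha m}{\alpha}g_\alpha(\alpha)$, so that $\binom n\alpha D(\alpha)=-\Gamma$. If $\eta_\ell\ge0$ are upper bounds on $D(\alpha+\ell)$, then \eqref{eq:D} and \eqref{eq:W} give
\[
\mu_s(\alpha+1)-\mu_s(\alpha)\le\mu\Gamma W(\alpha)\Big(\sum_{\ell\ge1}b_\ell x_\ell-1\Big),
\qquad b_\ell=\frac{\eta_\ell}{\Gamma}\binom n{\alpha+\ell}.
\]
By \eqref{eq:ax}, it is enough to choose the $\eta_\ell$ so that
\begin{equation}
\sum_{\ell\ge1}b_\ell x_\ell<\sum_{\ell\ge1}a_\ell x_\ell .
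\label{eq:goal}
\end{equation}

We first bound $D$. Let $c_\alpha=\alpha-\alpha/H_\alpha$, so $c_2=2/3$ and $c_3=15/11$. The inequality $g_\alpha(\varphi)\ge\varphi-c_\alpha$ holds for $\varphi\ge\alpha$ by \eqref{eq:gbounds}, and trivially for $\varphi\le\alpha-2$. With $P_\alpha(j)=P(\Hyp(n,\alpha m,j)=\alpha-1)$, it follows that
\begin{equation}
D(j)\le g_{\alpha+1}(j)-\frac{\alpha j}{\alpha+1}+c_\alpha+(\alpha-1-c_\alpha)P_\alpha(j).
\label{eq:Dbound}
\end{equation}
In falling factorial notation, for $\alpha+1\le j\le n$,
\[
P_2(j)=j\,\frac{2m\,(m)_{j-1}}{(3m)_j}\le\frac{2j}{3^j},\qquad
P_3(j)=\binom j2\frac{(3m)_2(m)_{j-2}}{(4m)_j}\le\frac{5j(j-1)}{4^j}.
\]
To check these bounds, note that at $j=\alpha+1$ the two quotients are
\[
\frac23\cdot\frac{m(m-1)}{9m(m-1)+2}\le\frac2{27}\qquad\text{and}\qquad
\frac34\cdot\frac{3m-1}{4m-2}\cdot\frac{m(m-1)}{16m(m-1)+3}\le\frac5{128},
\]
and that each increase of $j$ multiplies the quotient by at most $1/(\alpha+1)$. Substituting in \eqref{eq:Dbound} and rounding up, we get the following upper bounds on $D(\alpha+\ell)$:
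\[
\begin{array}{c|ccccc}
 &\ell=1&\ell=2&\ell=3&\ell=4&\ell\ge5\\\hline
\alpha=2&0.378&0.803&1.177&1.538&(\ell+1)/3\\
\alpha=3&0.433&0.793&1.098&1.389&(\ell+3)/4
\end{array}
\]
The first four columns use the exact values of $g_{\alpha+1}$. The last uses $g_3(j)\le j-1-\frac2{3(j-1)}$ and $g_4(j)\le j-\frac32$ from \eqref{eq:gbounds}, together with $P_2(j)\le\frac2{j-1}$ and $P_3(j)\le\frac3{14}$. We may therefore take $\eta_1$ from the first column and $\eta_\ell=0.403\,\ell$ for $\ell\ge2$.

We next compare the coefficients. With $v=2s+1$,
\[
\frac1\Gamma\binom n{\alpha+1}=
\begin{cases}
\dfrac{3(9v^2-1)}{32v}\le\dfrac{27}{32}v,&\alpha=2,\\[2ex]
\dfrac{44v(4v^2-1)}{27(9v^2-1)}\le\dfrac{176}{243}v,&\alpha=3.
\end{cases}
\]
Hence $b_1<v/3=a_1$ in both cases. Since $\binom n{\alpha+2}/\binom n{\alpha+1}=\frac{\alpha+1}{\alpha+2}s$ and $a_2=\frac35sv$, we also get $b_2\le0.86\,a_2$ for $\alpha=2$ and $b_2\le0.78\,a_2$ for $\alpha=3$. For $\ell\ge2$,
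\begin{equation}
b_{\ell+1}=\frac{\ell+1}{\ell}\cdot\frac{\big((\alpha+1)s+1-\ell\big)^+}{\alpha+\ell+1}\,b_\ell,
\qquad x_{\ell+1}\le wx_\ell .
\label{eq:rec}
\end{equation}
As $sw<3/5$, the terms $b_\ell x_\ell$ with $\ell\ge4$ decay with ratio at most $9/28$ for $\alpha=2$ and at most $3/8$ for $\alpha=3$. Thus $\sum_{\ell\ge4}b_\ell x_\ell\le\tau b_4x_4$, with $\tau=1.5$ and $\tau=1.6$, respectively.

Using $sw=0.6-0.2w$, the definition of $a_\ell$ and \eqref{eq:rec} give
\[
\begin{array}{rll}
&wa_3/a_2=\frac{50}{63}(0.6-0.7w),&wa_4/a_3=\frac{49}{90}(0.6-1.2w),\\[0.7ex]
\alpha=2:&wb_3/b_2=0.54-0.48w,&wb_4/b_3=0.4-\frac{26}{45}w,\\[0.7ex]
\alpha=3:&wb_3/b_2=0.6-0.45w,&wb_4/b_3=\frac{16}{21}(0.6-0.7w).
\end{array}
\]
Multiplying out, we find
\[
\frac{a_2+a_3w}{a_2}\ge1.476-0.556w,\qquad
\frac{a_2+a_3w+a_4w^2}{a_2}\ge1.631-1.049w+0.362w^2,
\]
and the following upper bounds:
\[
\begin{array}{c|ccc}
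&b_2/a_2&(b_2+b_3w)/a_2&(b_2+b_3w+\tau b_4w^2)/a_2\\\hline
\alpha=2&0.86&1.325-0.412w&1.604-1.062w+0.358w^2\\
\alpha=3&0.78&1.248-0.351w&1.591-1.007w+0.300w^2
\end{array}
\]
For $0<w\le1/2$, all three partial sums of the sequence $a_2-b_2$, $(a_3-b_3)w$, $(a_4-\tau b_4)w^2$ are therefore positive. Since $x_2\ge x_3/w\ge x_4/w^2\ge0$, summation by parts yields
\[
\sum_{\ell\ge2}b_\ell x_\ell\le b_2x_2+b_3x_3+\tau b_4x_4\le a_2x_2+a_3x_3+a_4x_4 .
\]
Together with $b_1x_1<a_1x_1$, this proves \eqref{eq:goal}.
\end{proof}

For $(N,m)=(30,2)$, condition \eqref{eq:test} gives $r^*=10$. By comparison, \cite[Theorems 4 and 5]{pns} give optimality for $r\le5$ and non-optimality for $r\ge21$. For $(N,m)=(30,3)$ we get $r^*=6$, which explains the change between $r=6$ and $r=7$ observed numerically in \cite{ps}.

\subsection{Probabilistic Access and Scaled Exponential Service}

\begin{theorem}
\label{th:2}
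Consider probabilistic access and scaled exponential service, with $N\ge2m$ and $0\le p<1$. Let $p^*$ be the unique solution in $(0,1)$ of
\begin{equation}
\int_0^1\big(p+(1-p)t^2\big)^{2m-1}dt=\frac12 .
\label{eq:pstar}
\end{equation}
Minimal spreading is optimal if and only if $\mu_s(1)\ge\mu_s(2)$, that is, if and only if $p\ge p^*$. In that case $\mu_s(\alpha)<\mu_s(1)$ for all $3\le\alpha\le N/m$.
\end{theorem}

\begin{proof}
Now $B_\alpha\sim\Bin(\alpha m-1,q)$, so the integral equals $\int_0^1\E t^{2B_2}dt=\E[1/(2B_2+1)]$. It increases strictly from $1/(4m-1)$ to $1$ as $p$ goes from $0$ to $1$. Hence $\mu_s(1)\ge\mu_s(2)$, condition \eqref{eq:testE}, and $p\ge p^*$ are equivalent.

Assume that they hold, and follow the proof of Theorem~\ref{th:1} with
\[
u=q,\qquad\omega_i=q/p,\qquad x_\ell=(q/p)^\ell,\qquad W(j)=q^jp^{n-j}.
\]
The case $m=1$ is unchanged. For $m\ge2$, condition \eqref{eq:testE} is again \eqref{eq:ax}, and \eqref{eq:cubic} gives $q/p<w$. This yields the first two bounds in \eqref{eq:three}. The third bound was used only to obtain \eqref{eq:W}, and here $W(\alpha+\ell)/W(\alpha)=x_\ell$ holds directly. Parts 2) and 3) therefore apply without further change.
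\end{proof}

The threshold $p^*$ does not depend on $N$. It equals $1/4$ for $m=1$, and is approximately $0.672$ for $m=2$ and $0.792$ for $m=3$. Putting $p=1-\lambda/m$ in \eqref{eq:pstar} shows that, as $m\to\infty$, $m(1-p^*)$ tends to the root $\lambda\approx0.565$ of $\int_0^1e^{-2\lambda(1-t^2)}dt=1/2$. In contrast, the non-optimality condition in \cite[Table~I]{pns} never reaches beyond $p=1/2$.

Since $B_2$ is stochastically increasing in $m$, the threshold $p^*$ is nondecreasing in $m$. For the same reason, $r^*$ in Theorem~\ref{th:1} is nonincreasing in $m$ for fixed $N\ge2m$.

\subsection{Fixed-size Access and Shifted Exponential Service}
Let $0\le j_0<n$. We call a sequence $f(0),\dots,f(n)$ \emph{$j_0$-crossing} if $f(j)=0$ for $j<j_0$, and
\[
f(j)\ge0\ \Longrightarrow\ f(j+1)>0\qquad\text{for }j_0\le j<n .
\]
The next claim is a form of the variation diminishing property \cite{karlin}. We include a proof because we need the strict inequality.

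\begin{claim}
\label{cl:hyp}
If $f(0),\dots,f(n)$ is $j_0$-crossing and $N\ge n$, then the sequence $\E f(\Hyp(N,n,r))$, $0\le r\le N$, is $j_0$-crossing.
\end{claim}

\begin{proof}
The expectation vanishes for $r<j_0$. Suppose that it is nonnegative at some $j_0\le r<N$, and let $\pi$ and $\pi'$ be the laws for $r$ and $r+1$. Their supports are intervals, and neither endpoint decreases from $\pi$ to $\pi'$.

Suppose first that $f\le0$ on the support of $\pi$. Then $f$ vanishes there, so the support contains only one point $j\ge j_0$, namely $\min(r,n)$. This point is not $n$: since $j_0<n$, the support would be $\{n\}$, forcing $r=N$. Hence it is $r<n$, and $f(r)=0$. The expectation under $\pi'$ is then $\pi'_{r+1}f(r+1)>0$.

Otherwise, let $U,V$ be the expectations of the positive and negative parts $f^+,f^-$ under $\pi$, and let $U',V'$ be those under $\pi'$. Then $U\ge V$, $U>0$ and $U'>0$. We may assume $V'>0$. If $i<j$ and $\pi'_i\pi_j>0$, then $i$ and $j$ lie in both supports. On the common support, $\pi'_j/\pi_j$ is a positive multiple of $(N-n-r+j)/(r+1-j)$, which is strictly increasing in $j$. Thus $\pi'_i\pi_j<\pi_i\pi'_j$ for such pairs. Summing with weights $f^-(i)f^+(j)$ gives $UV'<U'V\le U'U$, and so $V'<U'$.
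\end{proof}

\begin{claim}
\label{cl:shift}
Under shifted exponential service, $D_{1,\beta}$ is $1$-crossing for every $\beta\ge2$.
\end{claim}

\begin{proof}
Since $D_{1,\beta}(j)<0$ for $1\le j<\beta$, we only need to consider $\beta\le j<\beta m$. In particular, we may take $m\ge2$.

Draw without replacement from $\beta m-1$ items, $m-1$ of which are marked. Let $X_j$ count the marked items among the first $j-1$ draws, and put
\[
a=1+1/\delta,\qquad Y_j=a+X_j,\qquad\psi_j=1/\E[1/Y_j].
\]
We have $g_1(\varphi)=\varphi/(1+\delta\varphi)$. Conditioning on a reached node, as in Claim~\ref{cl:basic}, gives $\E g_1(\Hyp(\beta m,m,j))=j/(\beta\delta\psi_j)$. So for $j\ge\beta$, the sign of $D_{1,\beta}(j)$ is the sign of
\[
\psi_j-\frac j{\beta^2}-\frac{jF_\beta(j)}{\beta\delta}.
\]
Since $jF_\beta(j)$ is strictly decreasing, it suffices to show that $\psi_{j+1}-\psi_j\ge1/\beta^2$.

Write $Y=Y_j$ and $Y_{j+1}=Y+I$. The indicator $I$ has mean $t=(m-1)/(\beta m-1)$, and $P(I=1\mid Y)$ is decreasing in $Y$. Decreasing functions of $Y$ are nonnegatively correlated, and $Y\ge1$. Therefore
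\[
\E\frac1Y-\E\frac1{Y+I}=\E\frac{I}{Y(Y+1)}\ge t\,\E\frac1Y\,\E\frac1{Y+1},
\qquad
\E\frac1{Y+I}\le\E\frac{2-I}{Y+1}\le(2-t)\,\E\frac1{Y+1}.
\]
It follows that $\psi_{j+1}-\psi_j\ge t/(2-t)$. This is at least $1/\beta^2$ exactly when $(m-1)(\beta-1)\ge2$.

Only $m=\beta=2$ remains. There $X_j$ is Bernoulli with mean $(j-1)/3$, and $a\ge1$ gives
\[
\psi_3-\psi_2=\frac{a^2+a}{3(a^2+a+2/9)}\ge\frac3{10},\qquad
\psi_4-\psi_3=\frac{a+1}{3a+1}>\frac13 .
\]
Both increments exceed $1/4$.
\end{proof}

\begin{theorem}
\label{th:3}
Consider fixed-size access and shifted exponential service, with $N\ge2m$. There is an integer $1\le r^*\le N$ such that minimal spreading is optimal if and only if $r\le r^*$. Moreover, $r^*=N$ if and only if
\begin{equation}
\Delta\mu\le\frac1{m(2m-1)} .
\label{eq:delta}
\end{equation}
\end{theorem}

\begin{proof}
Minimal spreading is optimal at $r=1$. By \eqref{eq:D} and Claims \ref{cl:hyp} and \ref{cl:shift}, an allocation that beats it at some $r$ also beats it at every larger $r$. This gives $r^*$.

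At $r=N$ we have $\mu_s(\beta)=\mu/(\delta/\beta+F_\beta(\beta m))$. So for $\beta\ge2$, the inequality $\mu_s(1)\ge\mu_s(\beta)$ is equivalent to
\[
\delta\le\frac{\beta}{\beta-1}\Big(F_\beta(\beta m)-\frac1m\Big)=\frac1{m(\beta-1)}\sum_{i=1}^{\beta-1}\frac{i}{\beta m-i}.
\]
The summand is convex in $i$, and the average of $i$ is $\beta/2$. By Jensen's inequality the right side is at least $1/(m(2m-1))$, with equality for $\beta=2$.
\end{proof}

The comparison with $\alpha=2$ alone does not determine $r^*$ in this model. For $(N,m,r,\mu,\Delta)=(6,2,3,1,6/7)$,
\[
\mu_s(2)=\frac{224}{477}<\mu_s(1)=\frac{581}{1235}<\mu_s(3)=\frac{42}{89}.
\]

\subsection{Probabilistic Access and Shifted Exponential Service}

\begin{claim}
\label{cl:bin}
Let $f(0),\dots,f(n)$ be $j_0$-crossing and let $0<q<q'\le1$. If $\E f(\Bin(n,q))\ge0$, then $\E f(\Bin(n,q'))>0$.
\end{claim}

\begin{proof}
If $f(n)\le0$, then $f(j)<0$ for $j_0\le j<n$, and the first expectation is negative. So $f(n)>0$, which settles $q'=1$. Let $j_1$ be the first index with $f(j_1)>0$. The function $\sum_j\binom njf(j)z^{j-j_1+1/2}$ is strictly increasing for $z>0$. At $z=q/(1-q)$ it has the sign of $\E f(\Bin(n,q))$, and likewise for $q'<1$.
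\end{proof}

\begin{theorem}
\label{th:4}
Consider probabilistic access and shifted exponential service, with $N\ge2m$. There is a $p^*\in[0,1)$ such that, for $0\le p<1$, minimal spreading is optimal if and only if $p\ge p^*$. Moreover, $p^*=0$ if and only if \eqref{eq:delta} holds.
\end{theorem}

\begin{proof}
As $q\to0$, the rate $\mu_s(1)$ has order $q$ and the other rates are $O(q^2)$. So minimal spreading is optimal for $p$ near $1$. By \eqref{eq:D} and Claims \ref{cl:shift} and \ref{cl:bin}, an allocation that beats it at some $p$ also beats it at every smaller $p$. Continuity in $p$ gives the threshold. The case $p=0$ coincides with the case $r=N$ of Theorem~\ref{th:3}.
\end{proof}

\section{OPTIMAL STORAGE ALLOCATION ANALYSIS}
\label{Sec:optimal}
We now compare arbitrary pairs of allocations. The key step is to replace $g_\beta$ by one of its tangent lines, whose hypergeometric average is known exactly.

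\begin{claim}
\label{cl:pairs}
Let the service be scaled exponential, or shifted exponential with $\Delta\mu\ge N/m$. Then $D_{\alpha,\beta}$ is $\alpha$-crossing for all $1\le\alpha<\beta\le N/m$.
\end{claim}

\begin{proof}
1) We first show that
\begin{equation}
g_\alpha(\alpha x)<g_\beta(\beta x)\qquad\text{for all real }x\ge1 .
\label{eq:scale}
\end{equation}
It suffices to take $\beta=\alpha+1$. Write
\[
F_\alpha(\alpha x)=\sum_{i=1}^{\alpha}\frac1{\alpha(x-1)+i},
\]
and similarly for $F_\beta(\beta x)$. The first $\alpha$ terms of $F_\beta(\beta x)$ are at most the corresponding terms of $F_\alpha(\alpha x)$. Its last term is smaller than all of these, and is at most $1/\beta$. Hence
\[
F_\beta(\beta x)<\frac\beta\alpha F_\alpha(\alpha x)\qquad\text{and}\qquad
F_\beta(\beta x)\le F_\alpha(\alpha x)+\frac1\beta .
\]
The first inequality is \eqref{eq:scale} for scaled service. The second gives \eqref{eq:scale} for shifted service, because $\delta>\alpha$ implies $\delta/\alpha-\delta/\beta>1/\beta$.
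\\[1ex]
2) Let $\alpha\le j<\beta m$ and $D_{\alpha,\beta}(j)\ge0$. Then $j\ge\beta$. Let $\Lambda$ be the tangent line to $g_\beta$ at $j+1$. It has positive slope, and $\Lambda\ge g_\beta$ on $[\beta,\infty)$ by concavity. Define
\[
f(\varphi)=\Lambda(\beta\varphi/\alpha)-g_\alpha(\varphi),\qquad\varphi=0,1,\dots,\alpha m .
\]
This sequence is strictly increasing for $\varphi<\alpha$, and it is positive for $\varphi\ge\alpha$ by \eqref{eq:scale}. So it is $0$-crossing. Put $G(i)=\E g_\alpha(\Hyp(\beta m,\alpha m,i))$. Since $\Hyp(\beta m,\alpha m,i)$ has mean $\alpha i/\beta$,
\[
\E f\big(\Hyp(\beta m,\alpha m,i)\big)=\Lambda(i)-G(i).
\]
By Claim~\ref{cl:hyp}, this sequence in $i$ is also $0$-crossing. At $i=j$ it is nonnegative, because $\Lambda(j)\ge g_\beta(j)\ge G(j)$. Therefore
\[
D_{\alpha,\beta}(j+1)=\Lambda(j+1)-G(j+1)>0 .
\]
\end{proof}

\subsection{Fixed-size Access}

\begin{theorem}
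\label{th:5}
Consider fixed-size access, with scaled exponential service or with shifted exponential service and $\Delta\mu\ge N/m$. Let $1\le r<r'\le N$.
\begin{enumerate}
\item If $\alpha<\beta\le N/m$, $\alpha\le r$, and $\mu_s(\beta)\ge\mu_s(\alpha)$ at $r$, then $\mu_s(\beta)>\mu_s(\alpha)$ at $r'$.
\item Every optimal $\alpha$ at $r'$ is at least as large as every optimal $\alpha$ at $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) follows from \eqref{eq:D} and Claims \ref{cl:hyp} and \ref{cl:pairs}. For part 2), let $\beta$ be optimal at $r$. Its rate is positive, so $\beta\le r$. By part 1), it strictly beats every $\alpha<\beta$ at $r'$.
\end{proof}

Part 1) does need some restriction on the shift. For $(N,m,\mu,\Delta)=(12,2,1,1/2)$, the pair $(\mu_s(5),\mu_s(6))$ is approximately $(0.375,0.395)$ at $r=6$ and $(0.603,0.597)$ at $r=7$. Neither allocation is optimal at $r=6$, so this example does not decide whether part 2) holds for all shifts.

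\subsection{Probabilistic Access}

\begin{theorem}
\label{th:6}
Consider probabilistic access, with scaled exponential service or with shifted exponential service and $\Delta\mu\ge N/m$. Let $0\le p'<p<1$.
\begin{enumerate}
\item If $\alpha<\beta\le N/m$ and $\mu_s(\beta)\ge\mu_s(\alpha)$ at $p$, then $\mu_s(\beta)>\mu_s(\alpha)$ at $p'$.
\item Every optimal $\alpha$ at $p'$ is at least as large as every optimal $\alpha$ at $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) follows from \eqref{eq:D} and Claims \ref{cl:bin} and \ref{cl:pairs}. Applying it to a $\beta$ that is optimal at $p$ gives part 2).
\end{proof}

For scaled exponential service, the results combine as follows under either access model. As access improves, replication stays optimal until the allocation $\alpha=2$ overtakes it. It is never optimal again, and the optimal spreading never decreases.

\begin{thebibliography}{99}

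\bibitem{leong}
D.~Leong, A.~G. Dimakis, and T.~Ho, ``Distributed storage allocations,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012, arXiv:1011.5287.

\bibitem{sardari}
M.~Sardari, R.~Restrepo, F.~Fekri, and E.~Soljanin, ``Memory allocation in distributed storage networks,'' in \emph{Proc. IEEE ISIT}, 2010, arXiv:1001.3159.

\bibitem{alon}
N.~Alon, P.~Frankl, H.~Huang, V.~R\"odl, A.~Ruci\'nski, and B.~Sudakov, ``Large matchings in uniform hypergraphs and the conjectures of Erd\H{o}s and Samuels,'' \emph{J. Combin. Theory Ser. A}, vol.~119, pp.~1200--1215, 2012.

\bibitem{noori}
M.~Noori, E.~Soljanin, and M.~Ardakani, ``On storage allocation for maximum service rate in distributed storage systems,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1605.03547.

\bibitem{ps}
P.~Peng and E.~Soljanin, ``On distributed storage allocations of large files for maximum service rate,'' in \emph{Proc. 56th Allerton Conf. on Communication, Control, and Computing}, 2018, arXiv:1808.07545.

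\bibitem{pns}
P.~Peng, M.~Noori, and E.~Soljanin, ``Distributed storage allocations for optimal service rates,'' \emph{IEEE Trans. Commun.}, vol.~69, 2021, arXiv:2102.04322.

\bibitem{hoeffding}
W.~Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~713--721, 1956.

\bibitem{karlin}
S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\bibitem{ms}
P.~Milgrom and C.~Shannon, ``Monotone comparative statics,'' \emph{Econometrica}, vol.~62, pp.~157--180, 1994.

\bibitem{vm}
V.~A. Vatutin and V.~G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol.~27, pp.~734--743, 1982.

\bibitem{tt}
W.~Tang and F.~Tang, ``The Poisson binomial distribution -- old \& new,'' arXiv:1908.10024, 2019.

\bibitem{as}
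T.~W. Anderson and S.~M. Samuels, ``Some inequalities among binomial and Poisson probabilities,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1967, pp.~1--12.

\end{thebibliography}
\end{document}
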